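# Approximating Infeasible Two-Variable Equation Systems with Arbitrary Coefficients and Concave Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an infeasible system of rational linear equations in $n$ variables, with at most two variables per equation. Each equation charges its own penalty, a concave nondecreasing function of the absolute residual that vanishes at zero. Minimizing the total penalty includes deleting a minimum-weight set of equations and least-absolute-deviation fitting with outliers.

We give an $O(\log n\log\log n)$-approximation that runs in expected polynomial time. The constraint graph is arbitrary, and the ratio depends neither on the coefficients nor on the penalties. The algorithm rounds a linear program with one variable per equation, whose integrality gap is $\Omega(\log n)$. It also works for $p$-adic absolute values, and so achieves the same ratio for deleting two-variable equations modulo any prime power. For general moduli, no polylogarithmic ratio is possible unless NP has quasi-polynomial-time algorithms. For the usual absolute value, the variables may also be confined to intervals.

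## 1 Introduction

The standard way to repair an unsolvable linear system is to delete a set of constraints of minimum weight. For general equations this is hard to approximate within $2^{\log^{1-\varepsilon}n}$ [3], and the ratio achieved in [6] is only slightly sublinear. Leithäuser, Krumke and Merkert [16] studied the case MinFs2$^=$ of equations $x_i-x_j=c_{ij}$. They gave a 2-approximation for planar constraint graphs, and they also considered variables with values in a group or an interval.

Their model makes three assumptions beyond having two variables per equation: the graph is planar, the coefficients are $\pm1$, and a tiny residual costs as much as a gross error. We remove all three. In the problem MinFs2$^\varphi$ one minimizes

$$\sum_{e}\varphi_e\bigl(|a_ex_u-b_ex_v-c_e|\bigr),$$

where each $\varphi_e$ is concave and nondecreasing with $\varphi_e(0)=0$. Deletion is the case $\varphi_e(t)=w_e$ for $t>0$. Other examples are $\min(w_e,s_et)$, $\log(1+s_et)$ and $t^\theta$ with $0<\theta\le1$. One instance may mix all of these.

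For difference equations over cyclic groups, deletion has an $O(\log n)$-approximation, by the work of Gupta and Talwar on unique games [12]; see also Alev and Lau [2]. Modulo 2 the ratio improves to $O(\sqrt{\log n})$ [1], and a recent preprint shows that every constant ratio is NP-hard [17]. Dabrowski et al. studied deletion with arbitrary coefficients. They proved it fixed-parameter tractable over $\mathbb Q$ and $\mathbb Z$ [9], and recently modulo prime powers [10], but their running times are exponential in the number of deleted equations. Logarithmic and polylogarithmic ratios are also known for metric labeling [13], which has an explicit label set and a single metric, and for non-uniform buy-at-bulk network design [8], where the concave functions are applied to flows.

Our main result is an $O(\log n\log\log n)$-approximation for MinFs2$^\varphi$. It implies the same ratio for deletion modulo a prime power $p^d$, independently of $p$ and $d$. To our knowledge, no polylogarithmic ratio in polynomial time was known for either problem. We do not improve the ratios quoted above for their special cases, and we do not treat inequalities between two variables.

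The algorithm has to decide which equations fail and also by how much. It must therefore partition the graph at many orders of magnitude without paying for each one separately. Moreover, with general coefficients an order of magnitude has no global meaning, because an error is rescaled as it travels around a cycle. We handle the first difficulty by a relaxation in which an edge has the same volume at every scale. For the second, we observe that a short cycle which rescales errors also determines its variables approximately. Below that precision scales are locally consistent, and we patch them together at random.

Section 2 defines the problem and the relaxation, and Section 3 gives two lower bounds. Section 4 contains the main algorithm. Section 5 treats deletion over residue rings, $\mathbb Q$ and $\mathbb Z$. Section 6 adds interval domains.

## 2 Preliminaries and Problem Definition

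Throughout, $|\cdot|$ is either the usual absolute value on $\mathbb Q$ or a $p$-adic one. The latter is $|x|=H^{-v_p(x)}$, where $v_p(x)$ is the exponent of the prime $p$ in $x$, and $p$ and the integer $H\ge2$ belong to the input.

An instance of MinFs2$^\varphi$ has a set $V$ of $n\ge3$ variables and a set $E$ of $m$ equations with rational data. Equation $e$ has the *residual*

$$y_e(x)=a_ex_u-b_ex_v-c_e$$

and a concave nondecreasing *penalty* $\varphi_e:[0,\infty)\to[0,\infty)$ with $\varphi_e(0)=0$. A jump at $0$ is allowed. We seek $x\in\mathbb Q^V$ of minimum cost $\sum_e\varphi_e(|y_e(x)|)$. Penalties are assumed to have rational values, computable in polynomial time, at rational arguments.

We discard equations with no variables or with zero penalty, so $\varphi_e(t)>0$ for $t>0$. An equation $ax_v=c$ is written as $2ax_v-ax_v=c$, so that always $a_e,b_e\ne0$. By concavity, $\varphi_e$ is subadditive and $\varphi_e(\lambda t)\le\lambda\varphi_e(t)$ for $\lambda\ge1$.

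In the *constraint graph*, $e$ is an edge from $u$ to $v$, possibly a loop. Traversing it backwards replaces $(a_e,b_e,c_e)$ by $(b_e,a_e,-c_e)$. The edge carries the map $T_e(\xi)=(a_e\xi-c_e)/b_e$. For a walk $Q$, we write $T_Q$ for the composition of these maps and $\gamma_Q$ for its slope, the *gain* of $Q$.

Call $x$ *basic* if it satisfies $n$ linearly independent equations taken from $E$ and the equations $x_v=0$.

**Lemma 1.** *From any solution one can compute in polynomial time a basic solution of no larger cost.*

*Proof.* If $x$ is not basic, choose a line $x+tg$ on which all currently satisfied equations of these two kinds remain satisfied. Call $t$ a breakpoint if a further one becomes satisfied there. A breakpoint exists because some $g_v\ne0$.

For the usual absolute value, the cost is concave and nonnegative on the closed segment or ray around $0$ delimited by breakpoints. It is therefore minimized at a breakpoint. In the $p$-adic case, take a breakpoint with minimum $|t|$. Each residual $y_e$ changes by at most $|y_e|$, so by the ultrametric inequality $|y_e|$ does not increase. After at most $n$ such steps the solution is basic. □

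By Cramer's rule there is a number $\Gamma$ of polynomial bit length such that all nonzero coordinates and residuals of basic solutions have absolute value in $[1/\Gamma,\Gamma]$. Only this range matters. In particular, an irrational penalty can be replaced, at a constant-factor loss, by $\min_i f_i(1+t/2^i)$ for $t>0$. Here $2^i$ runs through the range and $f_i$ is a rational approximation of $\varphi_e(2^i)$.

We test solvability by Gaussian elimination. If the system is unsolvable, then $\mathrm{OPT}\ge\nu:=\min_e\varphi_e(1/\Gamma)$, and we *normalize* it in two steps:

- Replace each penalty on $[0,1/\Gamma]$ by its chord.
- For each $v$, add the equation $x_v=0$ with penalty $\nu t/(n\Gamma)$.

The optimum at most doubles, and no basic solution becomes cheaper. By Lemma 1 it suffices to approximate normalized instances. In these, $\varphi_e(t)\le s_et$ for slopes $s_e$ of polynomial bit length.

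The relaxation has one variable $k_e\ge0$ per equation, representing the penalty it pays. Put

$$K=\sum_ek_e,\qquad \ell_e(\tau)=\frac{k_e}{\varphi_e(\tau)}\quad(\tau>0).$$

We regard $\ell_e(\tau)$ as the length of $e$ at tolerance $\tau$. It is nonincreasing in $\tau$, and $\ell_e(\tau/2)\le2\ell_e(\tau)$.

**Definition 1.** *A* certificate *for an affine function $L(x)$ is an identity $L=\sum_i\alpha_iy_{e_i}$ with $\alpha_i\ne0$, in which equations may repeat. Its* length at scale $M>0$ *is $\sum_i\ell_{e_i}(M/|\alpha_i|)$. If this is at most $t$, we call $L$* $(M,t)$-certified.

Three rules are immediate. The scale $M$ may be increased. Multiplying $L$ by $\lambda$ multiplies the scale by $|\lambda|$. Adding two functions certified at the same scale adds their lengths.

Our linear program minimizes $K$ subject to

$$\sum_i\frac{k_{e_i}}{\varphi_{e_i}(\delta/|\alpha_i|)}\ge1\qquad\text{whenever }\ \delta:=\min_x\Bigl|\sum_i\alpha_iy_{e_i}(x)\Bigr|>0. \tag{1}$$

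Until Section 6, the condition on the right means that the certified function is a nonzero constant.

**Lemma 2.** *For every $x$, the vector $k_e=\varphi_e(|y_e(x)|)$ satisfies (1).*

*Proof.* Let $\tau_i=\delta/|\alpha_i|$. The triangle inequality gives $\sum_i|y_{e_i}(x)|/\tau_i\ge1$, and hence $\sum_i\min(1,|y_{e_i}(x)|/\tau_i)\ge1$. By concavity and monotonicity, $\varphi_e(t)\ge\varphi_e(\tau)\min(1,t/\tau)$. □

We use (1) in the following form.

> (∗) If a constant $L$ is $(M,t)$-certified with $t<1$, then either $|L|\le M$ or its certificate gives a violated inequality (1).

We do not solve the linear program. Instead we use the round-or-cut method of Carr et al. [7].

**Lemma 3.** *Suppose a procedure, given a positive rational vector $k$, returns in expected polynomial time either a violated inequality (1) or a solution of cost at most $\alpha K$. Then normalized instances have a $6\alpha$-approximation in expected polynomial time.*

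*Proof.* For $\beta=\nu,2\nu,4\nu,\dots$, run the ellipsoid method on the region defined by (1), $k_e\ge\beta/m$ and $K\le3\beta$. Use the procedure for separation, and stop as soon as it returns a solution.

Suppose $\beta\ge\mathrm{OPT}$, and let $k^*$ be the penalty vector of an optimal solution. By Lemma 2, the region contains the cube $k^*+[\beta/m,2\beta/m]^m$. The volume bound then forces a solution to be returned within polynomially many steps. Hence we stop with $\beta\le2\,\mathrm{OPT}$. □

Most of our certificates come from walks, as in the feasibility tests of Shostak [19] and of Aspvall and Shiloach [4].

**Lemma 4.** *Let $Q$ be a walk $v_0,e_1,v_1,\dots,e_r,v_r$. Choose $M_0>0$ and define scales $M_i$ by $|a_{e_i}|M_{i-1}=|b_{e_i}|M_i$. Then $T_Q(x_{v_0})-x_{v_r}$ is certified at scale $M_r=|\gamma_Q|M_0$ with length $\sum_i\ell_{e_i}(|a_{e_i}|M_{i-1})$.*

*Proof.* For a single edge, $T_e(x_u)-x_v=y_e/b_e$. Multiply the identity for $e_i$ by the gain of the remainder of the walk, and sum over $i$. □

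## 3 Complexity and Integrality Gap

The usual high-girth example limits what the relaxation can achieve.

**Proposition 1.** *The integrality gap of (1) is $\Omega(\log n)$, even for unweighted* MinFs2$^=$.

*Proof.* Take a cubic graph of girth $g=\Omega(\log n)$ and put the equation $x_u-x_v=2^i$ on its $i$-th edge. Every cycle is inconsistent, so $\mathrm{OPT}\ge n/2$. The equations in a certificate for a nonzero constant must contain a cycle. Hence $k_e=1/g$ is feasible, with value $3n/(2g)$. □

Let MinFs2$(R)$ be the problem of deleting a minimum-weight set of two-variable linear equations over a ring $R$ so that the rest becomes solvable. Our ratio for $\mathbb Z_q$ will depend on the number of prime divisors of $q$. Some such dependence is necessary.

**Theorem 1.** *Let $q$ be part of the input, together with its factorization, and let $N$ be the input size. For every $\varepsilon>0$,* MinFs2$(\mathbb Z_q)$ *has no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation unless NP has quasi-polynomial-time algorithms.*

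*Proof.* The same bound is known for the minimization version of Label Cover [3,14,15]. There, each edge $f=uv$ of a bipartite graph carries a map from the labels of $u$ to the labels of $v$. One must choose as few vertex–label pairs as possible so that every edge is *covered*: some chosen label of $u$ maps to a chosen label of $v$.

For each pair $h$, introduce two variables and an equation $x_h=x'_h$ of weight 1. Give each edge $f$ its own prime $p_f$, using the smallest primes, and let $q=\prod_fp_f$.

For $f=uv$ we build a two-terminal network. For each label $b$ of $v$ with nonempty preimage, form a block consisting of the link $(v,b)$ in parallel with a path of the links $(u,a)$, where $a$ runs over the preimage. Connect the blocks in series. Each pair occurs at most once, and removing a set of pairs separates the terminals exactly when that set covers $f$.

Give every node of this network a new variable. Equations $(q/p_f)(x-x')=0$ identify $x_h$ and $x'_h$, modulo $p_f$, with the two ends of link $h$. One more equation of this kind, with right-hand side $q/p_f$, makes the terminals differ by 1 modulo $p_f$. These equations get weight larger than the number of pairs, so we may assume that none is deleted.

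By the Chinese remainder theorem, the remaining system is solvable exactly when the terminals are separated in every network. The reduction has polynomial size and preserves costs. □

## 4 Approximation Algorithm for MinFs2$^\varphi$

This section proves the following rounding theorem. We make no attempt to optimize constants.

**Theorem 2.** *Given a normalized instance and a positive rational vector $k$, one can find in expected polynomial time either a violated inequality (1) or a solution of cost $O(\log n\log\log n)\,K$.*

Fix $\rho=1/60$. For each variable, the algorithm records an estimate and its precision.

**Definition 2.** *An* anchor *of a vertex $s$ is a pair $(\hat x_s,R_s)$ such that $x_s-\hat x_s$ is $(R_s,13\rho)$-certified. To* improve *the anchor is to replace it by one with precision $R_s/2$.*

The equation $x_s=0$ added by normalization has a linear penalty. It therefore provides an initial anchor $(0,R_s)$ for a sufficiently large $R_s$.

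**Algorithm 1.** Rounding for MinFs2$^\varphi$

1. Give every vertex its initial anchor.
2. Compute local scales around every vertex (Lemma 5).
3. Combine them into scales $\pi(v)$ and reference values $z_v$ (Lemma 6).
4. Compute nested partitions $\mathcal P_0,\dots,\mathcal P_J$ (Lemma 7).
5. Propagate values down the partitions, checking Lemma 8 for every edge and every walk used. Return the result.

Whenever an anchor is improved, the algorithm returns to Step 2. Whenever a violated inequality is found, it returns that inequality.

We begin with the local scales. From each vertex $s$, run Dijkstra's algorithm with distances $D_s$ and scales $\sigma_s$, starting with $\sigma_s(s)=R_s/4$. When $u$ is settled, each edge $e$ leaving $u$ receives the length $\ell_e(|a_e|\sigma_s(u))$. If $v$ is later settled through $e$, set $\sigma_s(v)=|a_e/b_e|\,\sigma_s(u)$. For every oriented edge $e=(u,v)$ in the component of $s$ we then have

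$$D_s(v)\le D_s(u)+\ell_e(|a_e|\sigma_s(u)). \tag{2}$$

Let $U_s=\{v:D_s(v)\le\rho\}$. For an edge $e=(u,v)$ inside $U_s$, put

$$d^s_e=\ell_e\bigl(\max\{|a_e|\sigma_s(u),\,|b_e|\sigma_s(v)\}\bigr),\qquad h_e=1+\frac{d_e^s}{\rho}+\frac1n .$$

Call $e$ *$s$-short* if $d^s_e\le\rho$. The scales $\sigma_s$ agree along tree edges but may jump across other edges. The next lemma smooths these jumps.

**Lemma 5.** *In polynomial time we can either improve the anchor of $s$, or find $\tilde\sigma_s$ on $U_s$ with $\sigma_s\le\tilde\sigma_s\le2\sigma_s$ and*

$$|a_e|\tilde\sigma_s(u)\le h_e\,|b_e|\tilde\sigma_s(v)\qquad\text{for every $s$-short oriented edge }e=(u,v).$$

*Proof.* Put $g_e=|a_e|\sigma_s(u)/(|b_e|\sigma_s(v))$, and extend $g$ and $h$ multiplicatively to walks of $s$-short edges. Let $f(v)\ge1$ be the supremum of $g(W)/h(W)$ over such walks ending at $v$, including the empty walk. If $f\le2$ everywhere, then $\tilde\sigma_s=f\sigma_s$ has the required properties. Otherwise the Bellman–Ford algorithm finds a path with $g>2h$ or a cycle with $g>h$.

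We extract a walk $W$ with $g(W)\ge2$ and $h(W)<12$. Since $h_e<3$, any walk can be cut into pieces with $2\le h<6$, followed by a remainder with $h<2$.

- For the path, some piece or the remainder has $g\ge2$, since otherwise $g<2h$ overall.
- For the cycle, first repeat it $n$ times, so that $h\ge2$. Cut it up and merge the remainder into the last piece. Some piece then has $g>h\ge2$.

From $h(W)<12$ we get $\sum_{e\in W}(d^s_e/\rho+1/n)<11$. Thus $W$ has fewer than $11n$ edges and $d^s$-length less than $11\rho$. Delete a prefix of minimum $g$-value, possibly the empty one. Then still $g(W)\ge2$, and every prefix of $W$ has $g\ge1$.

Close $W$ into a walk $Q$ from $s$ to $s$ by two tree paths, and apply Lemma 4 with $M_0=R_s/4$. The scale at each visit to a vertex $v$ is at least $\sigma_s(v)$, so the length is at most $13\rho$. Also $|\gamma_Q|=g(W)\ge2$.

Let $\hat x$ be the fixed point of $T_Q$. Then $T_Q(x_s)-x_s=(\gamma_Q-1)(x_s-\hat x)$. Hence $x_s-\hat x$ is certified at scale

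$$\frac{|\gamma_Q|}{|\gamma_Q-1|}\cdot\frac{R_s}4\le\frac{R_s}2 ,$$

which improves the anchor. □

Assume now that all the functions $\tilde\sigma_s$ have been found. We will assign to each vertex $v$ a center $s(v)$ with $v\in U_{s(v)}$. Given such an assignment, define for $e=(u,v)$ and $j\ge0$

$$\pi(v)=\tilde\sigma_{s(v)}(v),\qquad \tau_e=\max\{|a_e|\pi(u),\,|b_e|\pi(v)\},\qquad d_{e,j}=\ell_e(2^{-j}\tau_e).$$

Call $e$ *smooth* if $d_{e,0}\le\rho/2$ and the numbers $|a_e|\pi(u)$ and $|b_e|\pi(v)$ are within a factor $1+2d_{e,0}/\rho+1/n$ of each other. We choose the centers using exponential radii, as in Bartal's decomposition [5], and let the coarsest scale win.

**Lemma 6.** *In expected polynomial time we can choose the centers so that*

$$\sum_{e\text{ not smooth}}\varphi_e(\tau_e)=O(\log n)\,K .$$

*Proof.* Draw independent exponential radii $\theta_s$ of rate $\Lambda=\lceil3\ln n\rceil/\rho$, and let $B_s=\{v\in U_s:D_s(v)\le\theta_s\}$. Note that $s\in B_s$. Let $s(v)$ maximize $\tilde\sigma_s(v)$ among the balls containing $v$, with ties broken in a fixed order. Consider the following sum over both orientations of every edge:

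$$Z=\sum_{e=(u,v)}\varphi_e(|a_e|\pi(u))\cdot\mathbf 1\bigl[\theta_{s(u)}<D_{s(u)}(v)\bigr].$$

Conditioned on $s(u)=s$, the variable $\theta_s-D_s(u)$ is again exponential of rate $\Lambda$. By (2), the indicator is then 1 with probability at most

$$\Lambda\,\ell_e(|a_e|\sigma_s(u))\le2\Lambda\,\ell_e(|a_e|\pi(u)).$$

So each term has expectation at most $2\Lambda k_e$, and $\mathbb E Z\le4\Lambda K$. With probability at least $1/2-n^{-2}$, we have $Z\le8\Lambda K$ and all radii are at most $\rho$. Repeat until this happens.

An edge with $d_{e,0}>\rho/2$ has $\varphi_e(\tau_e)<2k_e/\rho$. Orient any other edge $e=(u,v)$ so that $\tau_e=|a_e|\pi(u)$, and let $s=s(u)$. If $v\notin B_s$, then $\varphi_e(\tau_e)$ is counted in $Z$. If $v\in B_s$, then $d^s_e\le\ell_e(\tau_e/2)\le2d_{e,0}\le\rho$. In that case Lemma 5 gives

$$\tau_e\le h_e|b_e|\tilde\sigma_s(v)\le h_e|b_e|\pi(v),$$

so $e$ is smooth. □

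Let $Q$ be the tree path from $s=s(v)$ to $v$, and define the *reference value* $z_v=T_Q(\hat x_s)$. We have

$$x_v-z_v=\gamma_Q(x_s-\hat x_s)-\bigl(T_Q(x_s)-x_v\bigr)$$

and $|\gamma_Q|R_s=4\sigma_s(v)$. Together with Lemma 4, this shows that

$$x_v-z_v\ \text{ is }\ (4\pi(v),14\rho)\text{-certified.} \tag{3}$$

Let $G'$ be the graph of smooth edges. Choose a polynomially bounded $J$ such that $d_{e,J}>\rho$ for all $e$. This is possible because $k_e>0$ and $\varphi_e(t)\le s_et$.

At level $j$, edge $e$ has length $d_{e,j}$ and weight $w_{e,j}=\varphi_e(2^{-j}\tau_e)$. Their product is $k_e$ at every level. Seymour's region-growing argument [18] therefore applies with a single potential for all levels.

**Lemma 7.** *In polynomial time we can find successively finer partitions $\mathcal P_0,\dots,\mathcal P_J$ of $V$ with the following properties.*

1. *Each $X\in\mathcal P_j$ induces a subgraph of $G'$ of diameter at most $\rho$ under the lengths $d_{e,j}$.*
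2. *If each edge of $G'$ first separated at level $j$ is charged $w_{e,j}$, the total charge is $O(\log n\log\log n)\,K$.*

*Proof.* Rescale $k$ and $w$ by a common factor so that $K=n$. Let $\mu(X)=|X|+\sum_{e\in G'[X]}k_e$, so that $\mu(V)\le2n$. Start with the single part $V$ and process the levels in order. At level $j$, keep splitting any part $X$ that contains vertices $s,t$ at distance more than $\rho$ in $G'[X]$.

For $0\le r\le\rho/2$, let $B(r)$ be the ball of radius $r$ around $s$ in $G'[X]$. Let $w(r)$ be the weight of the edges of $G'[X]$ leaving it, and put

$$F(r)=\mu(B(r))+\sum_{e=uv:\ u\in B(r),\ v\in X\setminus B(r)}w_{e,j}\,\bigl(r-\mathrm{dist}(s,u)\bigr).$$

The values $F(\rho/2)$ for $s$ and for $t$ sum to at most $\mu:=\mu(X)$. By symmetry we may assume $1\le F(r)\le\mu/2$.

The function $F$ is nondecreasing, and $F'(r)=w(r)$ except at finitely many points. The function $-\ln\ln(\mu/F(r))$ increases by at most $\eta:=\ln\log_2(2n)$ on $[0,\rho/2]$. Hence some $r$ satisfies

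$$w(r)\le\frac{2\eta}{\rho}\,F(r)\ln\frac{\mu}{F(r)} .$$

Splitting off $B(r)$ leaves two parts of measure at most $F(r)$ and $\mu-F(r)$. So the potential $\sum_X\mu(X)\ln\mu(X)$ drops by at least $F(r)\ln(\mu/F(r))$. By trying all balls around $s$ and $t$, we find a split whose weight is $O(\eta)$ times the drop. The potential is nonnegative and starts at no more than $2n\ln(2n)$, which proves the bound. □

A *$j$-walk* is a concatenation of at most three walks in $G'$, each having at most $n$ edges and level-$j$ length at most $\rho$. Since $d_{e,j}$ is nondecreasing in $j$, a $j$-walk is also an $i$-walk for every $i\le j$.

Put $C=\exp(9)$. By smoothness, every subwalk $Q$ of a $j$-walk, from $u$ to $v$, satisfies

$$C^{-1}\pi(v)\le|\gamma_Q|\,\pi(u)\le C\pi(v). \tag{4}$$

Apply Lemma 4 to a $j$-walk $Q$ from $u$ to $v$, with final scale $C2^{-j}\pi(v)$. By (4), the scale at each vertex $v_i$ is at least $2^{-j}\pi(v_i)$. Thus each edge $e$ is used at tolerance at least $2^{-j}\tau_e$, and

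$$T_Q(x_u)-x_v\ \text{ is }\ (C2^{-j}\pi(v),3\rho)\text{-certified.} \tag{5}$$

**Lemma 8.** *Let $e$ be an edge and $Q$ a $j$-walk from $u$ to $v$. In polynomial time we can improve an anchor, find a violated inequality (1), or confirm the following.*

- (a) $|y_e(z)|\le4\tau_e$ *or* $\varphi_e(|y_e(z)|)\le2k_e$.
- (b) $|T_Q(z_u)-z_v|\le4C\pi(v)$.
- (c) *If $u=v$, then $|T_Q(\xi)-\xi|\le8C2^{-j}\bigl(\pi(v)+|\xi-z_v|\bigr)$ for every $\xi$.*

*Proof.* (a) By (3), the function $y_e(z)-y_e(x)$ is $(4\tau_e,28\rho)$-certified. Add the single term $y_e(x)$. If (a) fails, the resulting certificate for the constant $y_e(z)$ has length less than $28\rho+1/2<1$ at scale $|y_e(z)|$. This violates (1).

(b) The constant in question equals

$$\bigl(T_Q(x_u)-x_v\bigr)-\gamma_Q(x_u-z_u)+(x_v-z_v).$$

By (3)–(5) it is $(4C\pi(v),31\rho)$-certified, and (∗) applies.

(c) Let $s=s(v)$. Suppose first that $|1-\gamma_Q|\ge2C2^{-j}$, and let $\xi_0$ be the fixed point of $T_Q$. Dividing (5) by $\gamma_Q-1$ certifies $x_v-\xi_0$ at scale $\pi(v)/2\le\sigma_s(v)$. Transport this certificate along the tree path from $v$ back to $s$, using Lemma 4. We obtain an $(R_s/4,4\rho)$-certified function $x_s-\hat x$, which improves the anchor of $s$.

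Otherwise $|1-\gamma_Q|<2C2^{-j}$. Then the constant

$$T_Q(z_v)-z_v=\bigl(T_Q(x_v)-x_v\bigr)+(1-\gamma_Q)(x_v-z_v)$$

is $(8C2^{-j}\pi(v),17\rho)$-certified. Apply (∗), and use

$$T_Q(\xi)-\xi=T_Q(z_v)-z_v+(\gamma_Q-1)(\xi-z_v).\qquad\square$$

*Proof of Theorem 2.* In each part $X\in\mathcal P_j$ choose a root $r_X$. For $v\in X$, let $Q_X(v)$ be a level-$j$ shortest path from $r_X$ to $v$ in $G'[X]$. Define

$$x^j_v=T_{Q_X(v)}(\xi_X),\qquad\text{where }\ \xi_X=\begin{cases}z_{r_X}&\text{if }j=0,\\ x^{j-1}_{r_X}&\text{if }j\ge1.\end{cases}$$

The output is $x^J$. We first bound its cost, assuming that each of the polynomially many applications of Lemma 8 below is confirmed.

*The values converge geometrically.* By Lemma 8(b),

$$|x^0_v-z_v|=O(\pi(v)). \tag{6}$$

Let $j\ge1$ and $v\in X\subseteq Y$, with $X\in\mathcal P_j$ and $Y\in\mathcal P_{j-1}$. Follow $Q_Y(v)$ backwards, then $Q_Y(r_X)$, then $Q_X(v)$. This is a closed $(j-1)$-walk that maps $x_v^{j-1}$ to $x_v^j$. By Lemma 8(c),

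$$|x^j_v-x^{j-1}_v|\le O(2^{-j})\bigl(\pi(v)+|x^{j-1}_v-z_v|\bigr). \tag{7}$$

Thus $\pi(v)+|x^j_v-z_v|$ grows by a factor at most $1+O(2^{-j})$ at level $j$. The product of these factors is bounded by an absolute constant. Consequently, for all $j$,

$$|x^j_v-z_v|=O(\pi(v))\qquad\text{and}\qquad|x^J_v-x^j_v|=O(2^{-j}\pi(v)). \tag{8}$$

*The cost is small.* If $e$ is not smooth, let $j(e)=0$. Otherwise let $j(e)$ be the first level $j$ at which $e$ is separated or $d_{e,j}>\rho$. In the latter case $w_{e,j}<k_e/\rho$. So Lemmas 6 and 7 give

$$\sum_e\varphi_e(2^{-j(e)}\tau_e)=O(\log n\log\log n)\,K. \tag{9}$$

If $j(e)=0$, then $|y_e(x^J)|\le|y_e(z)|+O(\tau_e)$ by (8). By Lemma 8(a) and subadditivity, $e$ pays at most $2k_e+O(\varphi_e(\tau_e))$.

If $j(e)=j+1$, then $e=(u,v)$ is smooth, has $d_{e,j}\le\rho$, and lies inside some $X\in\mathcal P_j$. Follow $Q_X(v)$ backwards, then $Q_X(u)$, then $e$. This closed $j$-walk maps $x^j_v$ to $T_e(x^j_u)$. By Lemma 8(c) and (8),

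$$|y_e(x^j)|=|b_e|\,|T_e(x^j_u)-x^j_v|=O(2^{-j}\tau_e).$$

By (8) again, the same bound holds for $|y_e(x^J)|$. Hence $e$ pays $O(\varphi_e(2^{-j(e)}\tau_e))$. Summing over all edges and using (9) gives the claimed cost.

*The running time is polynomial.* Every improved anchor is built from walks with $O(n)$ edges, and never from an earlier anchor. Its certificate therefore has coefficients of polynomial bit length. Any term $\alpha y_e$ in it satisfies $\ell_e(R_s/|\alpha|)\le1$, which implies $R_s\ge|\alpha|k_e/s_e$. So each anchor is improved only polynomially often.

A returned inequality combines a bounded number of walks and anchors. Each value $x^j_v$ is obtained from a reference value along at most $J+1$ paths. All numbers therefore have polynomial bit length. □

Lemmas 1 and 3 now give the main result.

**Corollary 1.** *For the usual absolute value and for every $p$-adic one,* MinFs2$^\varphi$ *has an $O(\log n\log\log n)$-approximation. The guarantee always holds, and the expected running time is polynomial.* □

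**Corollary 2.** *Let a two-variable system, an integer $t\ge1$ and a rational $\eta>0$ be given. Suppose some assignment has total absolute residual at most $\eta$ outside a set of $t$ equations. Then in expected polynomial time one can find an assignment with total absolute residual at most $\alpha\eta$ outside at most $\alpha t$ equations, where $\alpha=O(\log n\log\log n)$.*

*Proof.* Use the penalty $\varphi(r)=\min(1,tr/\eta)$, for which $\mathrm{OPT}\le2t$. Apply Corollary 1 and discard the equations that pay 1. □

## 5 Approximation Algorithms for Deleting Equations

Modulo $p^d$, a coefficient may be a zero divisor. An equation then need not define a bijection between its variables, so algorithms for unique games do not apply directly. However, a congruence modulo $p^d$ says precisely that a residual is $p$-adically small.

**Theorem 3.** *Let $q$ be given with its factorization, and let $\omega$ be its number of distinct prime divisors. Then* MinFs2$(\mathbb Z_q)$ *has an $O(\omega\log n\log\log n)$-approximation in expected polynomial time.*

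*Proof.* First let $q=p^d$. Scale the weights $w_e$ to positive integers, with sum $W$. Solvability can be tested by the Smith normal form, so assume $\mathrm{OPT}\ge1$.

Represent the coefficients by integers and use the $p$-adic absolute value with $H=(n+1)W$. Give equation $e$ the penalty $w_e\min(1,H^{d-1}t)$. For each $v$, add the equation $x_v=0$ with penalty $W\min(1,t/H)$.

An original equation pays $w_e$ if $v_p(y_e)<d$, and at most $w_e/H$ otherwise. An added equation pays $W$ if $v_p(x_v)<0$, and at most $W/H$ otherwise. The new optimum is therefore at most $\mathrm{OPT}+1\le2\,\mathrm{OPT}$.

Apply Corollary 1. If the solution costs at least $W$, deleting every equation meets the guarantee. Otherwise no denominator is divisible by $p$, so the solution can be reduced modulo $p^d$. The weight of the violated congruences is at most its cost.

For general $q$, solve the problem modulo each maximal prime power dividing $q$. Each of these optima is at most $\mathrm{OPT}$. By the Chinese remainder theorem, the union of the deleted sets is feasible. □

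For pure deletion over $\mathbb Q$ or $\mathbb Z$, lengths do not depend on the scale and a single partition suffices. The proof adds a Helly argument to the rounding of [2].

**Theorem 4.** MinFs2$(\mathbb Q)$ *and* MinFs2$(\mathbb Z)$ *have deterministic polynomial-time $O(\log n)$-approximations.*

*Proof.* We may assume that the system is unsolvable and the weights are positive. Proceed as in Lemma 3, with $\nu=\min_ew_e$ and the inequalities $\sum_{e\in S}k_e/w_e\ge1$ for unsolvable subsystems $S$.

Give $e$ the length $k_e/w_e$ and delete all edges longer than $\rho$. Region growing [11] deletes further edges so that each remaining component has a rooted spanning tree of radius at most $\rho$. The total deleted weight is $O(\log n)K$.

In each component, express all variables through the root value $\xi$ along the tree. Each non-tree equation restricts $\xi$ to the empty set, a point, or all of $\mathbb Q$. Over $\mathbb Z$, the integrality of each variable also restricts $\xi$ to a coset of a cyclic subgroup of $\mathbb Q$.

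If these sets are nonempty and intersect pairwise, they have a common element. This is clear if one of them is a point, and otherwise it follows from the Chinese remainder theorem. A common element solves the component. If instead at most two conditions conflict, they give an unsolvable subsystem made of at most four tree paths and two edges. Its length is at most $6\rho<1$, so its inequality is violated. □

## 6 Extensions to Bounded Domains

Let $|\cdot|$ now be the usual absolute value, and require $x_v\in I_v$ for every $v$. Each $I_v$ is a nonempty closed interval with rational or infinite endpoints. For difference equations with such domains, [16] gives an $O(\log n)$-approximation when there are no inconsistent cycles, and a constant factor on planar graphs.

Over $\mathbb Q$, the proof of Theorem 4 already allows intervals, because pairwise intersecting intervals have a common point. Our main result extends as well.

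**Theorem 5.** *For the usual absolute value,* MinFs2$^\varphi$ *with interval domains has an $O(\log n\log\log n)$-approximation in expected polynomial time.*

*Proof.* In the definition of a basic solution, also allow the equations that put a variable at an endpoint of its interval. Lemma 1 and the normalization then carry over, with solvability tested by linear programming. In (1), take the minimum over $x\in\prod_vI_v$. Lemmas 2 and 3 remain valid.

Unless they yield a violated inequality, the certificates (3) and (5) now also give

$$\mathrm{dist}(z_v,I_v)\le4\pi(v),\qquad\mathrm{dist}(T_Q(I_u),I_v)\le C2^{-j}\pi(v), \tag{10}$$

where $Q$ is any $j$-walk from $u$ to $v\ne u$ that we examine.

Only the choice of root values changes. For $X\in\mathcal P_j$, consider the intervals $I'_v=T_{Q_X(v)}^{-1}(I_v)$ with $v\in X$. By (4) and (10), any two of them are at distance at most $C^22^{-j}\pi(r_X)$.

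Let the *core* of $X$ be the closed interval between their largest left endpoint and their smallest right endpoint, in whichever order these occur. Every point of the core is within $C^22^{-j}\pi(r_X)$ of every $I'_v$. Before propagating, move $\xi_X$ to the nearest point of the core. By (4), the resulting values satisfy

$$\mathrm{dist}(x^j_v,I_v)\le C^32^{-j}\pi(v). \tag{11}$$

Let $\bar x^j$ be the values that would result without this move. The root moves by at most $\max_v\mathrm{dist}(\xi_X,I'_v)$. Hence, for $u\in X$, (4) gives

$$\frac{|x^j_u-\bar x^j_u|}{\pi(u)}\le C^2\max_{v\in X}\frac{\mathrm{dist}(\bar x^j_v,I_v)}{\pi(v)}. \tag{12}$$

Put $A_j=1+\max_{v\in V}|x^j_v-z_v|/\pi(v)$. Estimate (6) holds for $\bar x^0$, so (10) and (12) give $A_0=O(1)$. For $j\ge1$, estimate (7) holds with $\bar x^j$ in place of $x^j$. Combining it with (11) at level $j-1$ and with (12), we obtain

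$$|x^j_v-x^{j-1}_v|\le O(2^{-j})\,A_{j-1}\,\pi(v).$$

So $A_j\le(1+O(2^{-j}))A_{j-1}$, and (8) follows as before. The cost analysis used only (8), (9) and Lemma 8, and is unchanged. Finally, $\mathcal P_J$ consists of singletons, and the core of $\{v\}$ is $I_v$. Thus $x^J$ satisfies every domain constraint exactly. □

Theorem 5 also covers soft one-variable inequalities. To charge a concave penalty for the distance of $x_v$ from an interval $I$, add a variable $x'$ with domain $I$ and the equation $x_v=x'$.
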